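# One Taylor Expansion: Approximating Sobolev Fields with Gaussian Primitives via an Exponential Substitution

Claude

*Autonomous unpublished manuscript*

## Abstract

The capacity analysis of the FluidSplat model rests on an approximation theorem: on a bounded Lipschitz domain in $\mathbb R^d$, a field in $H^{s+\varepsilon}$ lies within $O(K^{-s/d})$ of a sum of $K$ Gaussians in $L^2$. Earlier proofs of this rate first approximate the field by wavelets or polynomials and then approximate those by Gaussians. We give a direct proof in under a page. Gaussians centered on a grid are monomials in the variables $e^{hx_j}$, up to a common factor. We remove the high frequencies of the field, divide by that factor, and take one Taylor polynomial in these variables. Plancherel's identity and Cauchy's coefficient estimate bound the error. The argument needs no $\varepsilon$, keeps all centers inside the domain, and uses one dictionary for all fields and all $s>0$.

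## 1 Introduction

A flow field reconstructed from a few sensors has to be stored in finitely many parameters. In the FluidSplat model of Huang et al. [1], these parameters describe $K$ Gaussian primitives. The main approximation result of that paper, its Theorem 1, says that $K$ primitives give $L^2$ error $O(K^{-s/d})$ on $H^{s+\varepsilon}(\Omega)$. This rate sets the bias term in their risk bound, and hence the recommended number of primitives.

The proof in [1] delegates the approximation to a theorem of Hangelbroek and Ron [2], which uses wavelets, Triebel–Lizorkin spaces and a vector-valued maximal inequality. A lighter route goes back to Mhaskar [3]. It takes the rate from a Jackson-type theorem for polynomials, then imitates each polynomial by finite differences of nearly identical units. Both routes need (i) a rate theorem for another family of functions and (ii) a further approximation that converts this family into Gaussians.

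Both requirements can be removed by a change of variable. After the substitution $u=e^{hx}-1$, a Taylor polynomial in $u$ multiplied by $e^{-|x|^2/2}$ is exactly a sum of Gaussians. Its remainder halves with each degree, while a field with frequencies at most $R$ contributes a factor $e^{O(R)}$. Degree $n$, which costs $n^d$ primitives, therefore resolves frequencies up to a constant multiple of $n$. This gives the rate $n^{-s}\asymp K^{-s/d}$.

The paper makes three contributions:

1. We write the approximant as an explicit formula on a fixed grid of Gaussians (Section 3).
2. We prove Theorem 1 of [1], with $\varepsilon=0$, without quoting any approximation theorem (Section 4.1; proof in Appendix B.1).
3. We deduce the same rate for the normalized scaffold with free amplitudes, and supply the fixed dictionary that the bias–variance bound of [1] assumes (Section 4; proofs in Appendices B.2 and C).

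## 2 Related Work

**Rates for Gaussian networks.** Hangelbroek and Ron [2] obtain the rate $K^{-s/d}$ on Triebel–Lizorkin classes, with centers and widths adapted to the target. Mhaskar [3] obtains it on integer-order Sobolev classes of a cube, for units $\phi(A_jx+b)$ with a smooth activation such as the Gaussian. His is the simplest earlier argument known to us, and it is our main point of comparison. Lin et al. [4] also show that radial basis networks match the rates of polynomials. Li, Mao and Xu [5] recently avoided Mhaskar's clustered parameters for ridge networks, using Marcinkiewicz–Zygmund inequalities and interpolation in the parameters. Their general theorem assumes a geometric lower bound on the Taylor coefficients of the activation, which excludes the Gaussian.

**Gaussians as polynomials.** The exponential substitution is known. Platte and Driscoll [6] use it to turn equally spaced Gaussians on an interval into polynomials, and they study interpolation of analytic functions by potential theory. Yarotsky [7] proves exponential convergence of univariate Gaussian interpolation at general nodes, for functions analytic in a large enough region. Our Lemma 5 is an elementary multivariate counterpart of these results, with Taylor truncation in place of interpolation.

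**Band-limited approximation.** Passing through an entire function of exponential type is a classical device of Bernstein and Nikol'skii [8]. Narcowich and Ward [9] use band-limited functions to derive error estimates for radial basis functions. We combine this device with the substitution of [6].

## 3 Method

### 3.1 Problem Setting

Let $\Omega\subset\mathbb R^d$ be a bounded Lipschitz domain, and let $f\in H^s(\Omega)$ be real-valued, with $s>0$. As in [1], a primitive is a function $\exp(-\frac12(x-\mu)^\top\Sigma^{-1}(x-\mu))$ with $\mu\in\Omega$ and $\Sigma$ positive definite. We seek a real linear combination of at most $K$ primitives that is close to $f$ in $L^2(\Omega)$. Throughout, $\exp$ and $\log$ act on vectors coordinatewise. Other conventions are in Appendix A.

### 3.2 Grid Dictionary

Translate so that $0\in\Omega$. Fix $L$ with $\Omega\subset\{|x|\le L\}$, and fix $0<\ell\le 1/(8L)$ with $[0,\ell]^d\subset\Omega$. Given $K\ge1$, put

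$$
n=\lfloor K^{1/d}\rfloor,\qquad h=\ell/n,\qquad \varphi_k(x)=e^{-|x-hk|^2/2}\quad\text{for }k\in\{0,\dots,n-1\}^d .
$$

These are $n^d\le K$ primitives with centers in $\Omega$. Let $V_K$ be their real span. Expanding the square gives

$$
\varphi_0(x)\prod_{j=1}^d\big(e^{hx_j}\big)^{k_j}=e^{h^2|k|^2/2}\,\varphi_k(x). \tag{1}
$$

### 3.3 Taylor Approximant

For an entire function $G$ on $\mathbb C^d$, the function

$$
Q(u)=G\big(h^{-1}\log(1+u)\big)
$$

is holomorphic on the unit ball of $\mathbb C^d$. Let $P$ be its Taylor polynomial at $0$ of total degree at most $n-1$, and define

$$
TG(x)=\varphi_0(x)\,P\big(e^{hx}-1\big). \tag{2}
$$

By (1), $TG$ is a complex linear combination of the $\varphi_k$.

To approximate $f$, extend it to $F\in H^s(\mathbb R^d)$ and cut off the frequencies above $R=n/(16L)$:

$$
v(z)=(2\pi)^{-d/2}\int_{|\xi|\le R}\widehat F(\xi)\,e^{i\xi\cdot z}\,d\xi,\qquad z\in\mathbb C^d. \tag{3}
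$$

The function $v$ is entire, and so is $v/\varphi_0=v\,e^{z\cdot z/2}$. The approximant is

$$
g_K=\operatorname{Re}\,T(v/\varphi_0)\in V_K. \tag{4}
$$

## 4 Theoretical Analysis

We now give the guarantee for (4) and two consequences. The proofs are in Appendices B and C.

### 4.1 Representational Capacity

**Theorem 1 (Gaussian primitive approximation).** *Let $\Omega\subset\mathbb R^d$ be a bounded Lipschitz domain and $s>0$. For all $f\in H^s(\Omega)$ and $K\ge1$, the Gaussian sum (4) satisfies*

$$
\|f-g_K\|_{L^2(\Omega)}\le C_{s,d,\Omega}\,K^{-s/d}\,\|f\|_{H^s(\Omega)}. \tag{5}
$$

*For a vector-valued field the same bound holds, and all channels use the same primitives.*

Since $H^{s+\varepsilon}(\Omega)$ embeds continuously in $H^s(\Omega)$, this contains Theorem 1 of [1] for every $\varepsilon>0$. Zero coefficients can be added if exactly $K$ terms are wanted.

**Proposition 2 (Normalized scaffold).** *Given any weights $w_k>0$, let $\psi_k=w_k\varphi_k/\sum_jw_j\varphi_j$. There are real amplitudes $a_k$ for which $\sum_ka_k\psi_k$ satisfies (5), with a constant independent of the weights.*

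The first-order bound in Proposition 2 of [1] concerns a different regime, with prescribed amplitudes $a_k=f(\mu_k)$ and widths comparable to the spacing.

**Remark 3 (What is new).** The exponent $s/d$, the substitution (1) and the frequency cutoff (3) are all known. Our contribution is the observation that (1) and (3), joined by one Cauchy estimate, prove the theorem for every real $s>0$ and every dimension.

### 4.2 Estimation with a Fixed Dictionary

Theorem 4 of [1] assumes a fixed dictionary that attains the approximation rate. The primitives of [2] depend on the target, so they do not provide one. The space $V_K$ does.

**Least squares.** Fix a pointwise representative of $f$. At fixed sensors $x_1,\dots,x_N$ we observe $y_i=f(x_i)+\eta_i$, where $\mathbb E\eta=0$ and $\operatorname{Cov}(\eta)\preceq\sigma^2I_N$. Let $\hat f_K$ minimize $\sum_i(y_i-g(x_i))^2$ over $g\in V_K$. Let $f_K^*$ be the $L^2(\Omega)$ projection of $f$ onto $V_K$, and put $r=f-f_K^*$.

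**Corollary 4 (Bias–variance bound).** *Suppose that, for some $\kappa,B>0$,*

$$
\frac1N\sum_ig(x_i)^2\ge\kappa\|g\|_{L^2(\Omega)}^2\quad\text{for all }g\in V_K,\qquad \frac1N\sum_ir(x_i)^2\le B\|r\|_{L^2(\Omega)}^2. \tag{6}
$$

*Then*

$$
\mathbb E\|f-\hat f_K\|_{L^2(\Omega)}^2\le\Big(1+\frac B\kappa\Big)C_{s,d,\Omega}^2\,K^{-2s/d}\|f\|_{H^s(\Omega)}^2+\frac{\sigma^2K}{\kappa N}.
$$

The conditions (6) follow from the sampling hypotheses (ii) and (iii) of [1, Theorem 4]. The two terms balance at $K\asymp(N\|f\|_{H^s}^2/\sigma^2)^{d/(2s+d)}$, which is the capacity scale of [1].

## 5 Comparison of Proofs

Table 1 lists what each proof uses once its citations are unfolded.

**Table 1.** Three routes to the rate $K^{-s/d}$.

| Proof | Origin of the rate | Passage to Gaussians | Resulting units |
|---|---|---|---|
| Huang et al. [1], through [2] | Triebel–Lizorkin embedding, wavelet expansion, budget allocation, Fefferman–Stein inequality | Poisson summation and truncation for each wavelet | Target-dependent widths and centers in $\mathbb R^d$ |
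| Mhaskar [3] | Jackson-type theorem for polynomials | Monomials as parameter derivatives, then divided differences with a small enough step | Tightly clustered inner parameters |
| This paper | Plancherel's identity and one Cauchy estimate | The identity (1) | Fixed width, fixed grid in $\Omega$ |

**The polynomial route.** To reach Theorem 1 along the lines of [3], one needs a multivariate Jackson estimate of fractional order. One then expresses the polynomial through derivatives of Gaussians, and replaces those derivatives by differences of admissible primitives. Our proof has no counterpart of the last two steps, and no parameter is sent to a limit.

Nor does it quote the first step. If $\varphi_0$ and the substitution are erased from Appendix B.1, the remaining lines prove the polynomial Jackson estimate itself. The whole Gaussian theorem thus costs one change of variable more than the result from which the polynomial route starts.

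## 6 Conclusion

The rate $K^{-s/d}$ for Gaussian primitives follows from one Taylor expansion of a band-limited field in exponential coordinates. The proof removes the $\varepsilon$ from [1] and yields a dictionary that depends only on $\Omega$ and $K$.

**Limitations and discussion.** Like the theorem in [1], ours places no bound on the coefficients. The construction relies on cancellation between overlapping Gaussians and has large constants, so we do not propose it as a numerical method. It does not recover the results of [2] for their larger smoothness classes. The sampling conditions (6) remain assumptions.

## Appendix A. Notation and Preliminaries

**Vectors.** On $\mathbb C^d$, $|z|$ is the Euclidean norm and $z\cdot z'=\sum_jz_jz_j'$. Adding a scalar to a vector adds it to each coordinate. The logarithm is the principal branch.

**Sobolev spaces.** The Fourier transform is unitary, and $\|F\|_{H^s(\mathbb R^d)}^2=\int(1+|\xi|^2)^s|\widehat F(\xi)|^2d\xi$. Every $f\in H^s(\Omega)$ is the restriction of some $F$ with

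$$
\|F\|_{H^s(\mathbb R^d)}\le C_{s,\Omega}\|f\|_{H^s(\Omega)}, \tag{7}
$$

and we use such an $F$ in (3). If $H^s(\Omega)$ is defined by restriction, (7) is immediate. For the intrinsic norm it is the standard extension theorem for bounded Lipschitz domains [10, Appendix A], which is also the first step in [1]. The Lipschitz condition is used nowhere else.

## Appendix B. Approximation Theory

### B.1 Proof of Theorem 1

**Lemma 5 (Taylor remainder).** *If $G$ is entire and $|G(z)|\le M$ for $|z|\le8L$, then $|\varphi_0G-TG|\le2^{1-n}M$ on $\Omega$.*

*Proof.* For complex $|t|\le\frac12$, comparison with the geometric series gives $|e^t-1|\le2|t|$ and $|\log(1+t)|\le2|t|$. Recall that $hL\le\frac18$.

Fix $x\in\Omega$ and put $u=e^{hx}-1$. Then $Q(u)=G(x)$ and $|u|\le2hL\le\frac14$. The function of one complex variable

$$
\tau\mapsto Q(\tau u)=\sum_{m\ge0}b_m\tau^m
$$

is therefore holomorphic for $|\tau|<4$. For $|\tau|\le2$ we have $|\tau u|\le4hL\le\frac12$, so $|h^{-1}\log(1+\tau u)|\le8L$ and $|Q(\tau u)|\le M$. Cauchy's estimate gives $|b_m|\le2^{-m}M$.

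By the chain rule, $b_m$ is the degree-$m$ part of the Taylor series of $Q$, evaluated at $u$. Hence

$$
|G(x)-P(u)|=\Big|\sum_{m\ge n}b_m\Big|\le2^{1-n}M .
$$

Multiply by $\varphi_0(x)\le1$. ∎

*Proof of Theorem 1.* Plancherel's identity and the Cauchy–Schwarz inequality, applied to (3), give respectively

$$
\|F-v\|_{L^2(\mathbb R^d)}\le R^{-s}\|F\|_{H^s},\qquad |v(z)|\le R^{d/2}e^{R|z|}\|F\|_{L^2}. \tag{8}
$$

The second bound uses that the ball $|\xi|\le R$ has volume at most $(2R)^d$.

For $|z|\le8L$ we have $R|z|\le n/2$ and $|e^{z\cdot z/2}|\le e^{32L^2}$. So Lemma 5 applies to $G=v/\varphi_0$ with $M=e^{32L^2}R^{d/2}e^{n/2}\|F\|_{L^2}$. Since $f$ is real,

$$
\begin{aligned}
\|f-g_K\|_{L^2(\Omega)}&\le\|F-v\|_{L^2(\Omega)}+\|v-TG\|_{L^2(\Omega)}\\
&\le\Big[R^{-s}+2|\Omega|^{1/2}e^{32L^2}R^{d/2}\Big(\frac{\sqrt e}{2}\Big)^{n}\Big]\|F\|_{H^s}.
\end{aligned} \tag{9}
$$

Because $R=n/(16L)$ and $\sqrt e<2$, the bracket is at most $C_{s,d,\Omega}\,n^{-s}$ for all $n\ge1$. Now $n\ge K^{1/d}/2$ and (7) give (5).

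The space $V_K$ does not depend on $f$, so the vector-valued case follows by summing the squared bounds over the channels. ∎

### B.2 Proof of Proposition 2

*Proof.* Put $p_k=w_k/\sum_jw_j$ and $D=\sum_kp_k\varphi_k$. All centers satisfy $|hk|\le L$. Hence $D\ge e^{-2L^2}$ on $\Omega$, and (1) gives $|D/\varphi_0|\le e^{8L^2}$ for $|z|\le8L$.

Apply Lemma 5 to $G=vD/\varphi_0$, using (8), and write $TG=\sum_kc_k\varphi_k$. Dividing by $D$ gives

$$
\Big|v-\sum_k\frac{c_k}{p_k}\,\psi_k\Big|\le2^{1-n}e^{10L^2}R^{d/2}e^{n/2}\|F\|_{L^2}\quad\text{on }\Omega .
$$

With $a_k=\operatorname{Re}(c_k)/p_k$, the error $\|f-\sum_ka_k\psi_k\|_{L^2(\Omega)}$ is thus at most the right side of (9). ∎

## Appendix C. Estimation Theory

The following is the standard least-squares argument, also used in [1], written with a projector.

*Proof of Corollary 4.* Write $g_X=(g(x_i))_{i\le N}$. Let $\Pi$ be the orthogonal projector of $\mathbb R^N$ onto $\{g_X:g\in V_K\}$, which has rank at most $K$. By (6), the map $g\mapsto g_X$ is injective on $V_K$, so $\hat f_K$ is unique. It satisfies $(\hat f_K-f_K^*)_X=\Pi(r_X+\eta)$. Using (6) and $\mathbb E\eta=0$, we obtain

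$$
\kappa N\,\mathbb E\|\hat f_K-f_K^*\|_{L^2(\Omega)}^2\le|\Pi r_X|^2+\operatorname{tr}\big(\Pi\operatorname{Cov}(\eta)\big)\le NB\|r\|_{L^2(\Omega)}^2+\sigma^2K .
$$

Since $r\perp V_K$,

$$
\mathbb E\|f-\hat f_K\|_{L^2(\Omega)}^2\le\Big(1+\frac B\kappa\Big)\|r\|_{L^2(\Omega)}^2+\frac{\sigma^2K}{\kappa N}.
$$

Finally, $\|r\|_{L^2(\Omega)}\le\|f-g_K\|_{L^2(\Omega)}$, and Theorem 1 applies. ∎
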